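# Well-posedness in convex vector optimization by a single separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng proved that a convex vector optimization problem with finitely many objectives is well-posed if its set of weakly efficient values is closed and all its weighted-sum scalarizations are well-posed. We give a short proof of this criterion. We pass to a limit of objective vectors, allowing infinite coordinates, and apply the separation theorem once. No continuity of the optimal value function is needed, and the convergence conclusion holds without the closedness assumption. We also give a direct proof of Deng's error bound under a coercivity assumption.

**Keywords.** Vector optimization, weakly efficient solution, well-posedness, scalarization, separation, error bounds.

## 1. Introduction

Consider the problem

$$(\mathcal P)\qquad \min\ F(x)\quad\text{s.t. } x\in C,$$

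where $C\subset\mathbb R^n$ is nonempty and closed and $F=(f_1,\dots,f_m):\mathbb R^n\to\mathbb R^m$ is continuous. If $C$ and all the $f_i$ are convex, we call $(\mathcal P)$ a convex vector optimization problem (CVOP).

Write $u<v$ when $u_i<v_i$ for every $i$. A point $z\in C$ is *weakly efficient* if no $x\in C$ satisfies $F(x)<F(z)$. Let $E_w$ be the set of such points. Following Deng [1], we call $(\mathcal P)$ *well-posed* if $F(E_w)$ is closed and every sequence $\{x^k\}\subset C$ satisfies

$$\operatorname{dist}(F(x^k)\mid F(E_w))\to0\quad\Longrightarrow\quad \operatorname{dist}(x^k\mid E_w)\to0. \tag{1}$$

For $\lambda$ in the simplex $\Lambda=\{\lambda\in\mathbb R^m_+\mid\sum_i\lambda_i=1\}$, let $(\mathcal P(\lambda))$ be the problem of minimizing $\lambda^TF$ over $C$. Denote its optimal value by $p(\lambda)$ and its solution set by $S_\lambda$. Since $F(x)<F(z)$ implies $\lambda^TF(x)<\lambda^TF(z)$, we have

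$$S_\lambda\subset E_w\qquad\forall\lambda\in\Lambda. \tag{2}$$

The main theorem of [1], Theorem 3.3 there, states that a CVOP with $F(E_w)$ closed is well-posed whenever every $(\mathcal P(\lambda))$ is. The difficulty is that neither $\{x^k\}$ nor $\{F(x^k)\}$ need be bounded. Deng's proof has three stages:

(a) It uses the identity $E_w=\bigcup_{\lambda\in\Lambda}S_\lambda$, itself a consequence of separation, to attach a weight $\lambda^k$ to each $x^k$. It then extracts a limit weight $\bar\lambda$.

(b) It proves that $p$ is continuous on $\Lambda$ [1, Th. 3.1], by estimates that treat the zero and nonzero coordinates of the limit weight separately.

(c) It uses a second set of estimates to replace $\lambda^k$ by $\bar\lambda$ and show that $\{x^k\}$ is minimizing for $(\mathcal P(\bar\lambda))$.

We keep Deng's aim of finding one weight for which a subsequence is minimizing, but we take the limit first and separate afterwards. There are then no varying weights to control, and stages (b) and (c) disappear.

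The separation step is the classical one behind the identity in (a) and the theorem of the alternative of Fan, Glicksberg and Hoffman [2]; see also [6, Th. 21.1]. Limits of objective vectors with infinite coordinates occur, for a different purpose, in Klemenc and Scagliotti [3, Th. 3.2]. Later studies of well-posedness through scalarization include Miglierina, Molho and Rocca [4], who treat quasiconvex problems under a compactness assumption, and Papalia [5]. We know these two works only from their summaries. We are not aware of an earlier proof of Deng's criterion, in its full generality, other than the one in [1].

Section 2 proves the criterion. Section 3 treats the other principal well-posedness result of [1], which assumes coercivity in place of convexity.

Throughout, $\operatorname{dist}$ denotes Euclidean distance. Beyond elementary analysis, we use only the separation theorem [6, Th. 11.3]: *if $U,V\subset\mathbb R^m$ are nonempty, convex and disjoint, there is $\lambda\ne0$ such that $\lambda^Tu\le\lambda^Tv$ for all $u\in U$ and $v\in V$.*

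## 2. Well-posedness

We first recall the scalar notion from [1, Def. 3.2].

**Definition 2.1.** Problem $(\mathcal P(\lambda))$ is *well-posed* if $S_\lambda\neq\emptyset$ and $\operatorname{dist}(x^k\mid S_\lambda)\to0$ for every sequence $\{x^k\}\subset C$ with $\lambda^TF(x^k)\to p(\lambda)$.

If this holds for all $\lambda\in\Lambda$, then $E_w\ne\emptyset$ by (2). Taking $\lambda$ to be a unit coordinate vector also shows that each $f_i$ attains its minimum on $C$. This is the standing assumption of [1], so we need not impose it separately.

**Theorem 2.2.** *Let $(\mathcal P)$ be a CVOP such that $(\mathcal P(\lambda))$ is well-posed for every $\lambda\in\Lambda$. Then (1) holds for every sequence in $C$. In particular, if $F(E_w)$ is closed, then $(\mathcal P)$ is well-posed.*

*Proof.* If (1) fails, there are $\epsilon>0$ and sequences $\{x^k\}\subset C$ and $\{z^k\}\subset E_w$ with

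$$F(x^k)-F(z^k)\to0\qquad\text{and}\qquad\operatorname{dist}(x^k\mid E_w)\ge\epsilon\quad\forall k.$$

Each $f_i$ is bounded below on $C$. After passing to a subsequence, $F(x^k)$ and $F(z^k)$ therefore converge coordinatewise to a common limit $y\in(-\infty,+\infty]^m$.

No $x\in C$ satisfies $F(x)<y$, for otherwise $F(x)<F(z^k)$ for large $k$, contrary to $z^k\in E_w$. Hence the nonempty convex sets

$$U=\{u\in\mathbb R^m\mid u<y\}\qquad\text{and}\qquad V=F(C)+\mathbb R^m_+$$

are disjoint. By separation, there is $\lambda\neq0$ with

$$\lambda^Tu\le\lambda^TF(x)\qquad\forall u\in U,\ \forall x\in C. \tag{3}$$

Within $U$, any one coordinate $u_i$ can be sent to $-\infty$, and also to $+\infty$ if $y_i=+\infty$. So (3) forces $\lambda\ge0$, with $\lambda_i=0$ whenever $y_i=+\infty$. Scale $\lambda$ to lie in $\Lambda$. Then

$$p(\lambda)\ \le\ \lim_{k\to\infty}\lambda^TF(x^k)\ =\sum_{i:\,y_i<\infty}\lambda_iy_i\ =\ \sup_{u\in U}\lambda^Tu\ \le\ p(\lambda).$$

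Thus $\{x^k\}$ is minimizing for the well-posed problem $(\mathcal P(\lambda))$. By (2),

$$\operatorname{dist}(x^k\mid E_w)\le\operatorname{dist}(x^k\mid S_\lambda)\to0,$$

a contradiction. $\square$

**Remark.** (1) For a constant sequence $x^k=z^k=z\in E_w$, the separation argument above is the usual proof that $z$ lies in some $S_\lambda$. The whole criterion thus costs only a little more than the identity from which the proof in [1] starts.

(2) Stage (b) of the original proof could also be shortened by a citation. The function $-p$ is finite, convex and lower semicontinuous on the polytope $\Lambda$, hence continuous there by the Gale–Klee–Rockafellar theorem [6, Th. 10.2]. That route still requires stages (a) and (c). The proof above uses no property of $p$ beyond its definition.

(3) Convexity was used only to make $V$ convex, and the decision space entered only through its distance. The same proof therefore applies to any map $F:C\to\mathbb R^m$ on a nonempty subset of a metric space, provided that $F(C)+\mathbb R^m_+$ is convex and every $(\mathcal P(\lambda))$ is well-posed.

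The problem of [1, Ex. 4.6] shows why infinite coordinates must be allowed.

**Example 2.3.** Let $C=\mathbb R^2$ and $F(x)=(x_1^2,x_2^2)$. Every $(\mathcal P(\lambda))$ is well-posed, and $E_w$ is the union of the two axes. For $x^k=(1/k,k)$ and $z^k=(0,k)$, we have $F(x^k)-F(z^k)\to0$, but $\{F(x^k)\}$ has no bounded subsequence. Here $y=(0,+\infty)$ and $U$ is the half-plane $\{u_1<0\}$. Separation gives $\lambda=(1,0)$, which discards the divergent objective, and $\{x^k\}$ is indeed minimizing for $f_1$.

## 3. Coercivity and error bounds

No convexity is assumed in this section. Put $g(x)=\operatorname{dist}(F(x)\mid F(E_w))$. Theorem 2.3 of [1] assumes that $F(E_w)$ is nonempty and compact and that $g$ is level-coercive on $C$. The latter means that, for some $\alpha>0$ and $\beta\in\mathbb R$,

$$g(x)\ge\alpha\|x\|-\beta\qquad\forall x\in C. \tag{4}$$

The next statement contains that theorem. As in [1], the proof combines compactness with growth at infinity. Applying both directly to a quotient avoids the auxiliary lemma and the subsequences used there.

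**Theorem 3.1.** *Suppose that $F(E_w)$ is nonempty and closed and that (4) holds. For each $\epsilon>0$ there is $\tau(\epsilon)>0$ such that*

$$\operatorname{dist}(x\mid E_w)\le\tau(\epsilon)\,g(x)\qquad\text{for all }x\in C\text{ with }\operatorname{dist}(x\mid E_w)\ge\epsilon. \tag{5}$$

*Consequently, $(\mathcal P)$ is well-posed.*

*Proof.* If $x\in C$ and $g(x)=0$, then $F(x)\in F(E_w)$ by closedness. Hence $x\in E_w$, since weak efficiency depends only on the value $F(x)$. The quotient $q(x)=\operatorname{dist}(x\mid E_w)/g(x)$ is therefore well defined and continuous on the closed set

$$K=\{x\in C\mid\operatorname{dist}(x\mid E_w)\ge\epsilon\}.$$

Fix $z\in E_w$. By (4), there is $R>0$ such that

$$q(x)\le\frac{\|x\|+\|z\|}{\alpha\|x\|-\beta}\le\frac2\alpha\qquad\text{for }x\in K,\ \|x\|\ge R.$$

The function $q$ is also bounded on the compact set $\{x\in K\mid\|x\|\le R\}$. This proves (5).

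It follows that $\operatorname{dist}(x\mid E_w)\le\max\{\epsilon,\tau(\epsilon)g(x)\}$ on all of $C$. Since $\epsilon>0$ is arbitrary, (1) holds. $\square$
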